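# How Many Items Can Be Sold with One Bit per Bidder?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anagnostides, Fotakis and Patsilinakos showed that the VCG outcome for $n$ additive bidders can be computed with $1+\epsilon$ expected bits per bidder, when the number of items $m$ and the bit length $k$ of a value are constants. We determine how far this phenomenon extends. For all $n$, $m$ and $k$, we find up to a constant factor the expected number of bits that an always-correct randomized auction must elicit, with the auctioneer's announcements free. We also characterize exactly when $1+o(1)$ bits per bidder suffice. For $k=\Theta(\log n)$, selling $n$ items takes $\Theta(n\log^{3/2}n/\sqrt{\log\log n})$ bits, and $1+o(1)$ bits per bidder suffice if and only if $m=o(n\sqrt{\log\log n}/\log^{3/2}n)$. The upper bound comes from an ex-post incentive compatible auction in which bidders submit digits without saying which items they refer to. The lower bound shows that the auctioneer must pay for information about many losing bidders of each item. Finally, when $m\le n$ and $k\ge\max\{2\log\log n,\log^2m\}$, we determine the order of the second term as well. For a single item the complexity is then $n+\Theta(k+k\log n/\log k)$.

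## 1 Introduction

An efficient auction has to hear from essentially every bidder, but it need not hear much. Anagnostides, Fotakis and Patsilinakos [2] made this precise by sampling. They run a small auction on random bidders and announce its price, after which most of the other bidders leave with a single bit. This implements Vickrey's rule with $1+\epsilon$ bits per bidder and no prior. They also observed that one bit can decline many items at once, so the same guarantee holds for any constant number of items with additive valuations.

This raises the question of how many items one bit can cover. To answer it, we need the communication complexity of additive auctions. These are usually regarded as the easy case, since they split into one auction per item. The communication, however, does not split. A refusal can be shared among all the items, whereas a bid has to name its item.

For one-bit values the complexity is $\Theta(n+m\log n)$, as for multiparty OR and set disjointness [5, 13]. Applying this bit by bit leaves a gap. For instance, when $m=n$ and $k=\log n$, it gives a lower bound of $\Omega(n\log n)$ and an upper bound of $O(n\log^2n)$. We show that neither is tight.

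### 1.1 Our Contributions

Let $C(n,m,k)$ be the least expected number of bits, on a worst-case profile, that must be elicited to compute the VCG outcome with certainty. Put

$$
\nu=\min\{n,m\},\qquad \ell=\log(2\nu),\qquad \lambda=\log\Big(2+\frac{\ell^2}{k}\Big),\qquad u=\sqrt{k\lambda}+\log\frac m\nu,
$$

and define the *cost per item*

$$
g=g(n,m,k)=k+\ell\,\lceil k/u\rceil .
$$

**The number of items.** Our main result covers all values of the parameters.

**Theorem 1.1 (Additive Auctions).** *For all $n\ge2$ and $m,k\ge1$,*

$$
n+\Omega(mg)-O(1)\ \le\ C(n,m,k)\ \le\ n+O\Big(mg\Big(1+\frac{\log(n/\nu)}{\log g}\Big)\Big).
$$

*Consequently $C(n,m,k)=\Theta(n+mg)$. Moreover, as $n\to\infty$, we have $C(n,m,k)=(1+o(1))n$ if and only if $mg=o(n)$. The upper bound is attained by an ex-post incentive compatible auction.*

The table lists three regimes, with $\epsilon>0$ fixed.

| Bits per value | $C(n,n,k)$ | $1+o(1)$ bits per bidder iff |
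|---|---|---|
| $k\le\log\log n$ | $\Theta(n\log n)$ | $m=o(n/\log n)$ |
| $\log\log n\le k\le\log^{2-\epsilon}n$ | $\Theta\big(n\log n\sqrt{k/\log\log n}\big)$ | $m=o\big(\frac{n}{\log n}\sqrt{\frac{\log\log n}{k}}\big)$ |
| $k\ge\log^2n$ | $\Theta(nk)$ | $m=o(n/k)$ |

**The second-order term.** For one item and fixed $\epsilon$, the bound in [2] is asymptotically $(1+\epsilon)n+O(k\log n/\epsilon^2)$. Its authors read the last term as the cost of lacking a prior. We determine the optimal overhead, unless $k$ is very small.

**Theorem 1.2 (Optimal Overhead).** *Let $n$ be sufficiently large, $m\le n$, and $k\ge\max\{2\log\log n,\log^2m\}$. Then*

$$
C(n,m,k)=n+\Theta\Big(mk\Big(1+\frac{\log(n/m)}{\log k}\Big)\Big).
$$

### 1.2 Overview of Techniques

**Upper bound.** Suppose that $m=n$, so that naming an item costs about $\ell$ bits. On a sample of $m/2^u$ bidders we can afford $2^u$ descending price steps. We therefore learn $u$ bits of the highest sampled value each time an item is named. About $2^u$ bidders per item beat the sample, and we handle these with *anonymous bids*. About $\ell/u$ of them submit their next $u$ bits without naming the item, and names are then requested from the highest bid down. Each name now fixes $u$ bits or shrinks the field by a factor $2^{\Omega(\lambda)}$. Thus $O(1+k/u+u/\lambda)$ names per item suffice, which explains the choice $u=\sqrt{k\lambda}$.

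**Lower bound.** We give each item a chain of $\Omega(k/u)$ populations, each richer and rarer than the previous one. We then compare a population with those above it, against a run in which neither is present. The auction must eventually single out a richer bidder. The values are arranged so that a short protocol cannot reliably search for the richer bidders first. Hence it spends comparable effort on the poorer ones, and this reveals $\Omega(\ell)$ bits about who they are. These costs add over populations and items.

### 1.3 Related Work

Nisan and Segal [12] studied the communication needed for efficient allocation, and Blumrosen, Nisan and Segal [4] studied the welfare attainable with very short messages. Gao et al. [10] showed that finding the maximum of $n$ values of $k$ bits takes $\Theta(n+k)$ binary questions. Grigorieva et al. [11] analyzed the communication of the bisection auction for one item. The pruning step in Section 3.3 is that of [2], applied to geometrically growing samples. Pruning by a random sample is also central to Clarkson's algorithm [7].

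The closest lower bounds concern $n$ players who each hold $m$ bits. Phillips, Verbin and Zhang [13] proved an $\Omega(m\log n)$ blackboard bound for coordinate-wise OR. Braverman and Oshman [5] proved the tight bound $\Theta(n+m\log n)$ for disjointness, by showing that each coordinate reveals $\Omega(\log n)$ bits of information. Our lower bound builds on their idea that locating a player is costly, and shows that this cost recurs many times in each coordinate. Summing information over coordinates is the method of [3, 6]. The pairs in Section 4.1 resemble hard instances for greater-than [14], and Lemma 4.2 is a version of the random-scale argument in [8, 9]. For two bidders, Ada et al. [1] proved trade-offs between the length of a Vickrey auction and the information it reveals.

## 2 Preliminaries

**Auctions.** Bidder $i\in[n]$ has a value $v_{ij}\in\{0,\dots,2^k-1\}$ for item $j\in[m]$, and values add over items. A *VCG outcome* specifies, for each item, a bidder with the highest value and a price equal to the second-highest value.

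**Protocols.** A deterministic protocol is a binary tree. Each internal node asks one bidder a yes/no question about her valuation, and each leaf carries an outcome. A randomized protocol is a publicly drawn deterministic protocol. We require a VCG outcome for every profile and every draw. The cost is the maximum, over profiles, of the expected number of questions, and $C(n,m,k)$ is the optimal cost. This is the blackboard model. As in [2], only the bits sent by bidders are counted.

Call a profile *regular* if some item has price below $2^k-1$.

**Fact 2.1.** *If bidder $i$ does not win item $j$, then every valuation consistent with her answers values $j$ at no more than its price. In particular, on a regular profile at least $n-1$ bidders are asked a question.*

This holds because replacing her valuation by a consistent one leads to the same leaf.

**Ex-post incentive compatibility.** Every protocol can be turned, at no cost, into an auction in which sincere answering is an ex-post Nash equilibrium. For each draw, omit the questions whose answers are forced by the same bidder's earlier answers. Any deviation by bidder $i$ against sincere opponents then yields a VCG outcome for some profile $(v_i',v_{-i})$, and so is unprofitable. We therefore only discuss communication below.

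**Additional notation.** We write $\log$ for the binary logarithm and measure information in nats. All hidden constants are absolute. We use the following standard facts.

- The entropy of a transcript is at most its expected length.
- If $\sigma_1,\sigma_2,\dots$ are independent given $W$, then $I(\sigma;\Pi\mid W)\ge\sum_iI(\sigma_i;\Pi\mid W)$.
- Pinsker's inequality: $\mathrm{KL}(P'\|P)\ge2\,\mathrm{TV}(P',P)^2$.
- For an event $F$ and $\Gamma\ge1$, the Donsker–Varadhan inequality applied to $(\ln\Gamma)\mathbf 1_F$ gives

$$
\mathrm{KL}(P'\|P)\ \ge\ P'(F)\ln\Gamma-\Gamma\,P(F). \tag{1}
$$

## 3 An Auction with Optimal Communication

Let MAX be the task of finding, for each item, the highest value and a bidder who holds it. To obtain the prices, we solve MAX a second time with each winner's value for her item replaced by zero. For an integer $b\ge1$, we view values as strings of $\lceil k/b\rceil$ *digits* of $b$ bits each.

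### 3.1 Descending Prices

**Lemma 3.1 (Descending Digits).** *For all $n,m,b\ge1$, MAX can be solved deterministically with $O\big(\lceil k/b\rceil\,(n2^b+m(b+\log n))\big)$ bits.*

*Proof.* We find the highest values one digit at a time. For $a=2^b-1,\dots,0$, each bidder in turn claims the unclaimed items for which her value starts with the known prefix followed by $a$. The bidder who claims an item at the last digit holds its highest value.

A set of $r$ items can be announced with $1+O(r\log(2m/r))$ bits, by sending $r$ in unary and then the index of the set. For each digit there are $n2^b$ announcements, of total size $m$. By concavity they cost $n2^b+O(m\log(2n2^b))$ bits. ∎

### 3.2 Anonymous Bids

In the next mechanism each *open* item $j$ has a public prefix and a set $X_j$ of *candidates*. The set is not public, but each bidder knows whether she belongs to it. Closed items have $X_j=\emptyset$. Lists are sent with a continuation bit before each entry.

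> **Mechanism 1: MaxViaAnonymousBids$(b,\rho)$**
>
> Apply Lemma 3.1 to a uniform sample of $s=\min\{n,\lfloor m/2^b\rfloor\}$ bidders. Let $X_j$ consist of the bidders who value $j$ more than every sampled bidder does (everyone, if $s=0$). All items start open, with empty prefixes. While some item is open, perform the following round.
>
> 1. Each remaining bidder says whether she is a candidate for some item. If not, she leaves for good.
> 2. Draw a uniform order of $[n]$. In this order, each remaining bidder names the items for which she is the first candidate. Let $t_j$ be the position of the bidder who names $j$. If nobody names $j$, close it with the sample's winner and value.
> 3. For each open $j$, publicly draw a set $B_j$. It contains the bidder who named $j$, and every other bidder independently with probability $\min\{1,\rho t_j/n\}$. Each remaining bidder $i$ lists the next digit of $v_{ij}$ for all $j$ with $i\in X_j\cap B_j$, *without naming the items*.
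> 4. Go through the listed digits in decreasing order. The owner of each digit says whether its item has already been named in this step, and names it if not. This reveals the largest listed digit $d_j$ of each open item.
> 5. Each remaining bidder in turn names the items, not yet named in this step, for which she is a candidate with next digit above $d_j$. If $j$ is named, keep only such candidates in $X_j$. Otherwise append $d_j$ to the prefix and keep only the candidates with that digit. If the prefix is now complete, close $j$ with the bidder who named it in step 4.

**Lemma 3.2 (Anonymous Bids).** *Let $n,m,b\ge1$ and $\rho\ge256$, and put*

$$
T=\lceil k/b\rceil+\frac{b+\log\lceil n/m\rceil}{\log\rho}.
$$

*Mechanism 1 solves MAX with $O\big(T\,(n+m\log(2m)+m\rho b)\big)$ expected bits.*

*Proof.* If $X_j$ is initially empty, the sample contains a highest bidder for $j$. Otherwise, as long as $j$ is open, $X_j$ contains all its highest bidders and every candidate's value starts with the prefix. Each round extends the prefix or shrinks $X_j$. So the mechanism terminates with a correct answer.

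The initial sample costs $O(\lceil k/b\rceil m\log(2m))$ bits, and afterwards

$$
\mathbb E|X_j|\le\frac{n-s}{s+1}\le\frac{2^bn}{m}.
$$

Consider a round that starts with $|X_j|=x\ge1$. Since $\mathbb E\,t_j=(n+1)/(x+1)\le n/x$, at most $1+\rho$ digits are listed for $j$ in expectation. A round therefore costs $O(1)$ bits per remaining bidder and $O(\log(2m)+\rho b)$ expected bits per open item.

Let $Y$ be the number of candidates whose next digit exceeds $d_j$. If the candidates are ordered by decreasing digit, these $Y$ come before the first member of $B_j$. Thus $\mathbb E[Y\mid t_j]\le n/(\rho t_j)$. Also $Y\le x$, and a union bound gives $\mathbb P[t_j\le n/(x\sqrt\rho)]\le1/\sqrt\rho$. Hence $\mathbb E\,Y\le\gamma x$, where $\gamma=2/\sqrt\rho$.

Let $\Phi_j=|X_j|\gamma^{r}$, where $r$ is the number of digits in the prefix. After the round, $\Phi_j$ is at most $\gamma^r(Y+\gamma x)$. So a round multiplies its expectation by at most $2\gamma\le\rho^{-1/4}$. After $h$ rounds,

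$$
\mathbb E|X_j|\ \le\ \gamma^{-\lceil k/b\rceil}\,\rho^{-h/4}\,\frac{2^bn}{m}\ \le\ \rho^{\,T-h/4}.
$$

The first $\lceil4T\rceil$ rounds fit within the claimed bound. In any later round, both the open items and the bidders who stay after step 1 number at most $\sum_j|X_j|$. The expectation of this quantity sums to $O(m)$ over these rounds. The departure bits number at most $n$ in total. ∎

**Corollary 3.3.** *Let $g=g(m,m,k)$. For any number $n'$ of bidders, MAX on $m$ items can be solved with $O(mg+n'\sqrt g)$ expected bits.*

*Proof.* Here $\ell=\log(2m)$ and $u=\sqrt{k\lambda}$. By splitting the bidders into groups, it suffices to obtain cost $O(mg)$ when $n'\le m\lceil\sqrt g\rceil$. Put

$$
D=\lceil k/u\rceil,\qquad b=\lceil u\rceil,\qquad \rho=256+\ell/u.
$$

Since $\rho\ge256$ and $\rho^2\ge(2^\lambda-2)/\lambda$, we have $\log\rho=\Omega(\lambda)$. Since $g\le2k\ell$ and $\ell^2\le k2^\lambda$, we have $\log g=O(\lambda+u)$. As $u/\lambda=k/u$, Lemma 3.2 applies with $T=O(D)$. It gives cost $O(Dn'+mD(\ell+u))$. Finally, $D\le2\sqrt g$ and $Du\le k+u=O(k+\ell)$. ∎

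### 3.3 One Bit per Bidder

*Proof of the upper bound in Theorem 1.1.* First let $m\le n$. Order the bidders uniformly at random. Put $K=\lceil\sqrt g\rceil\ge2$, $n_0=\min\{n,2m\}$ and $n_{h+1}=\min\{n,Kn_h\}$. For each item we maintain a highest bidder and the two highest values among the first $n_h$ bidders. For $h=0$ this costs $O(mg)$, by Corollary 3.3.

To pass from $n_h$ to $n_{h+1}$, ask each new bidder whether she values some item strictly above its current price. By symmetry she says yes with probability at most $2m/(n_h+1)$. So at most $2mK$ bidders say yes in expectation. Find the two highest values of each item among them, at expected cost $O(mg)$, and merge the results.

Each bidder receives at most one such screening question. There are $O(1+\log(n/m)/\log g)$ phases, which gives the bound.

Now let $m>n$. If $\log(m/n)\le\sqrt{k\lambda}$, split the items into $\lceil m/n\rceil$ groups of $n$, padding the last one, and apply Corollary 3.3 to each group. Since $u\le2\sqrt{k\lambda}$, the total is $O(mg)$.

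Otherwise apply Lemma 3.1 with $b=\min\{k,\lceil\log(m/n)\rceil\}$. Then $n2^b\le2m$, $b\lceil k/b\rceil\le2k$ and $\lceil k/b\rceil\le2\lceil k/u\rceil$. The cost is again $O(mg)$. ∎

## 4 The Lower Bound

The goal of this section is the following distributional bound.

**Proposition 4.1.** *For $\max\{\nu,2\}$ bidders and $m$ items, there is a distribution on regular profiles under which every deterministic protocol has expected length $\Omega(mg)$.*

### 4.1 Pairs That Are Hard to Order

We draw a *split pair* $(z^0,z^1)$ of $S$-bit strings as follows. Choose $r\in[S]$ and then $w\in\{0,1\}^{r-1}$ uniformly. Let $z^0$ and $z^1$ be independent uniform extensions of $w0$ and $w1$. As numbers, $z^0<z^1$.

Given a finite probability space $\mathcal W$, a *labelled split pair* is $(y,x)=((z^0,\omega^0),(z^1,\omega^1))$. Here $\omega^0,\omega^1\in\mathcal W$ are independent of each other and of the strings.

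**Lemma 4.2 (Few Colors).** *Let $f$ map $\{0,1\}^S\times\mathcal W$ to a totally ordered set of at most $\chi$ colors. For a labelled split pair,*

$$
\mathbb P[f(y)\le f(x)]\ \ge\ \frac12-\sqrt{\frac{2\ln\chi}{S}} .
$$

*Proof.* Let $F=f(Z,\omega)$, where $Z$ is uniform and $\omega\in\mathcal W$ is independent of it. Let $\mu_w$ be the law of $F$ given that $Z$ starts with $w$, and let $\Delta_w=\mathrm{TV}(\mu_{w0},\mu_{w1})$.

Pinsker's inequality gives $I(Z_r;F\mid Z_{<r}=w)\ge\Delta_w^2/2$. The chain rule gives $\sum_rI(Z_r;F\mid Z_{<r})\le\ln\chi$. Hence $\mathbb E\,\Delta_w\le\sqrt{2\ln\chi/S}$.

Given $w$, the colors $f(y)$ and $f(x)$ are independent, with laws $\mu_{w0}$ and $\mu_{w1}$. If both had law $\mu_{w0}$, the event would have probability at least $1/2$. So its conditional probability is at least $1/2-\Delta_w$. ∎

### 4.2 Two Populations

Consider $n$ players with inputs in $\{\bot\}\cup(\{0,1\}^S\times\mathcal W)$. They run a protocol of depth at most $T$, using private coins, and its leaf names one player.

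In the *real run* we draw a labelled split pair $(y,x)$. Each player then independently holds $y$ with probability $\alpha$, holds $x$ with probability $\beta$, and holds $\bot$ otherwise. For fixed $(y,x)$, let $P$ be the law of the transcript, and let $P_i^z$ be its law given that player $i$ holds $z$. Define

$$
J=\mathbb E_{y,x}\sum_{i=1}^n\alpha\,\mathrm{KL}(P_i^y\,\|\,P).
$$

The next lemma says that finding a holder of $x$ reveals information about the holders of $y$.

**Lemma 4.3 (Two Populations).** *Let $n$ exceed a sufficiently large absolute constant. Suppose that $0<\beta\le\alpha\le n^{-0.9}$, that $e^2\le\Lambda\le n^{0.1}$, and that $\ln(4T\beta\Lambda+2)\le S/100$. If the named player holds $x$ with probability greater than $0.99$, then*

$$
J=\Omega\Big(\min\Big\{\ln n,\ \frac\alpha\beta\ln\Lambda\Big\}\Big).
$$

*Proof.* Every $o(1)$ below is bounded by a function of $n$ alone.

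On inputs $(z_1,\dots,z_n)$, a node $\pi$ is reached with probability $\prod_ia_i(\pi,z_i)$, where $a_i(\pi,z)$ is the probability that player $i$ with input $z$ answers as on the path to $\pi$. We may assume that all $a_i$ are positive. Indeed, we can replace each bit by a fair coin with probability $\eta\to0$. The success probability is continuous in $\eta$, and so is $J$, because $P\ge\alpha P_i^y$. By appending fair coins, we may also assume that every leaf has depth $T$.

**Step 1: comparison with the empty run.** Let $Q$ be the law of the transcript when all players hold $\bot$, and let $\pi_t$ be its first $t$ bits. The ratio

$$
L_{i,t}^z=\frac{a_i(\pi_t,z)}{a_i(\pi_t,\bot)}
$$

is a $Q$-martingale. It starts at $1$ and changes only when $i$ speaks.

For $\Gamma\in[e^2,n^{0.1}]$, say that $i$ is *$(z,\Gamma)$-flagged* from the first time that $L^z_{i,t}>\Gamma$ onward. Let $\bar L_{i,t}^{z,\Gamma}$ equal $L_{i,t}^z$ before she is flagged and $0$ once she is. If $i$ is the speaker at step $t$, set

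$$
h_t^{z,\Gamma}=\mathbb E_Q\big[L_{i,t}^z\,\mathbf 1\{i\text{ becomes }(z,\Gamma)\text{-flagged at step }t\}\ \big|\ \pi_{t-1}\big],
\qquad
H_t^{z,\Gamma}=\sum_{s\le t}h_s^{z,\Gamma}.
$$

Dropping superscripts, the speaker satisfies $\mathbb E_Q[\bar L_{i,t}\mid\pi_{t-1}]=\bar L_{i,t-1}-h_t$. Therefore $0\le h_t\le\Gamma$, and

$$
M_t=\sum_i(\bar L_{i,t}-1)+H_t
$$

is a $Q$-martingale with $M_0=0$. Its conditional variance at step $t$ is at most $\mathbb E_Q[\bar L_{i,t}^2-\bar L_{i,t-1}^2\mid\pi_{t-1}]+2\Gamma h_t$. Summing over $t$,

$$
\mathbb E_QM_T^2\ \le\ \Gamma\sum_i\mathbb E_Q\bar L_{i,T}+2\Gamma\,\mathbb E_QH_T\ \le\ 2\Gamma n.
$$

By the maximal inequality, $Q[\max_t|M_t|>n^{0.7}]\le2n^{-0.3}$.

Put $\Lambda'=n^{0.1}$, and define

$$
Z_t=\alpha H_t^{y,\Lambda'}+\beta H_t^{x,\Lambda},
\qquad
R_t=\prod_i\big(1-\alpha-\beta+\alpha\bar L_{i,t}^{y,\Lambda'}+\beta\bar L_{i,t}^{x,\Lambda}\big).
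$$

Given $(y,x)$, the product $Q(\pi_t)R_t$ is the probability that the real run reaches $\pi_t$ while no holder of $y$ is $(y,\Lambda')$-flagged and no holder of $x$ is $(x,\Lambda)$-flagged.

Let $G$ be the event that both $|M_t^{y,\Lambda'}|$ and $|M_t^{x,\Lambda}|$ stay at most $n^{0.7}$. Then $Q(G)=1-o(1)$. Each factor of $R_t$ has the form $1+\xi_i$ with $|\xi_i|\le2n^{-0.8}$, so $\sum_i\xi_i^2=o(1)$. On $G$ we have $\sum_i\xi_i=-Z_t+o(1)$, and hence $\ln R_t=-Z_t+o(1)$ for all $t$.

Let $\tau$ be the first time with $Z_t\ge1$, or $T$ if there is none. The increments of $Z_t$ are $o(1)$, so

$$
R_t\ge1/3\qquad\text{on }G,\text{ for all }t\le\tau. \tag{2}
$$

From now on, $\mathbb P$ and $\mathbb E$ refer to $(y,x)$ together with an independent transcript drawn from $Q$.

**Step 2: success forces $Z_\tau\ge1$.** Fix $(y,x)$ and a leaf at which the named player is not $(x,\Lambda)$-flagged. In the real run, her conditional probability of holding $x$ is at most $\beta\Lambda/(1-\alpha-\beta)=o(1)$. So, except with probability $0.01+o(1)$, some holder of $x$ is flagged. This gives $\mathbb E\,R_T\le0.01+o(1)$, and by (2),

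$$
\mathbb P[Z_\tau<1]\le0.03+o(1). \tag{3}
$$

**Step 3: flags cost information.** Fix $(y,x)$ and $\Gamma\in\{\Lambda,\Lambda'\}$. Let $F_i$ be the event that $i$ is ever $(y,\Gamma)$-flagged.

At the node where she becomes flagged, the ratio of $P_i^y$ to $P_i^\bot$ exceeds $\Gamma$. Thus $P(F_i)\le\alpha+\beta+P_i^y(F_i)/\Gamma$. Inequality (1) now gives

$$
\sum_i\alpha\,\mathrm{KL}(P_i^y\|P)\ \ge\ (\ln\Gamma-1)\sum_i\alpha P_i^y(F_i)-2n\alpha^2\Gamma .
$$

The last term is $o(1)$. The sum on the right is the expected number of flagged holders of $y$ in the real run.

The probability that the real run reaches $\pi_{t-1}$, that the next speaker $i$ holds $y$, and that she becomes flagged at step $t$, is

$$
Q(\pi_{t-1})\,\alpha h_t^{y,\Gamma}\prod_{i'\ne i}\big(1-\alpha-\beta+\alpha L_{i',t-1}^y+\beta L_{i',t-1}^x\big).
$$

The product is at least $(1-o(1))R_{t-1}$. Summing over nodes and using (2), we get $\sum_i\alpha P_i^y(F_i)\ge\frac14\mathbb E_Q[\mathbf 1_G\,\alpha H_\tau^{y,\Gamma}]$. Since $\ln\Gamma\ge2$, averaging over $(y,x)$ yields

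$$
J\ \ge\ \frac{\ln\Gamma}{8}\ \mathbb E\big[\mathbf 1_G\,\alpha H_\tau^{y,\Gamma}\big]-o(1). \tag{4}
$$

**Step 4: the search cannot favor $x$.** Fix a transcript. For each $z$, let $t_z$ be the first time with $\beta H_t^{z,\Lambda}\ge1/2$. Color $z$ with $f(z)=\lceil4\beta\Lambda t_z\rceil$, or with $\infty$ if there is no such time.

This uses at most $4T\beta\Lambda+2$ colors, and the coloring does not depend on $(y,x)$. By Lemma 4.2, $\mathbb P[f(y)\le f(x)]\ge1/2-\sqrt{0.02}$. Together with (3), this shows that the three events

$$
G,\qquad Z_\tau\ge1,\qquad f(y)\le f(x)
$$

hold simultaneously with probability at least $1/4$.

Suppose that they do. Then $\alpha H_\tau^{y,\Lambda'}\ge1/2$ or $\beta H_\tau^{x,\Lambda}\ge1/2$. In the second case $t_x\le\tau$, so $t_y<\tau+1/(4\beta\Lambda)$. The increments of $H^{y,\Lambda}$ are at most $\Lambda$, and therefore $\beta H_\tau^{y,\Lambda}\ge1/4$.

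Consequently, one of the events

$$
G\cap\Big\{\alpha H_\tau^{y,\Lambda'}\ge\frac12\Big\},\qquad
G\cap\Big\{\alpha H_\tau^{y,\Lambda}\ge\frac{\alpha}{4\beta}\Big\}
$$

has probability at least $1/8$. Applying (4) with $\Gamma=\Lambda'$ or $\Gamma=\Lambda$, respectively, proves the lemma. ∎

### 4.3 A Chain of Populations

*Proof of Proposition 4.1.* In this proof, write $n=\max\{\nu,2\}$. This does not change $g$.

**Two counting bounds.** Let each item have value $1$ for one independent uniform bidder and value $0$ for the others. There are $n^m$ equally likely outcomes, so the expected length is at least $m\log n\ge m\ell/2$.

Alternatively, let bidder 1 value every item at $2^k-1$, let bidder 2 have independent uniform values below $2^{k-1}$, and let all other values be zero. The prices then force expected length at least $m(k-1)$.

Both distributions are regular, and one of them gives $\Omega(m(k+\ell))$. Let $A$ be a sufficiently large absolute constant. If $k<Au$ or $\ell<Au$, then $g=O(k+\ell)$ and we are done.

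So assume that $k,\ell\ge Au$. Then $n=\nu\le m$. Also $k\ge A^2\lambda$ and $u\ge A\lambda$, so both $u$ and $n$ are large. It remains to prove a bound of $\Omega(m\ell k/u)$, which is now $\Omega(mg)$.

**The distribution.** Set

$$
S=\lceil400u\rceil,\qquad D=\Big\lfloor\frac{k-1}{S}\Big\rfloor=\Omega(k/u),\qquad \rho=\frac\ell u,\qquad \Lambda=2^u,\qquad q=\frac{10\rho^D}{n}.
$$

We have $\rho^2\le\ell^2/k\le2^\lambda$ and $k\lambda\le u^2$, so $\rho^D\le2^u$. Since $u\le\ell/A$, it follows that $q\le n^{-0.9}$ and $e^2\le\Lambda\le n^{0.1}$.

For each item and each binary word $w$ of length less than $D$, draw an independent split pair $(z_{w0},z_{w1})$ of $S$-bit strings. These strings label a binary tree for the item. Let $W$ denote all the labels of all the items.

Each bidder is independently *interested* in each item with probability $q$. If she is not interested, her value is zero. If she is, she draws a path $e_1\dots e_D$ of independent bits, each equal to $1$ with probability $1/\rho$. Her value is the concatenation

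$$
z_{e_1}\,z_{e_1e_2}\cdots z_{e_1\dots e_D}.
$$

All values are below $2^{k-1}$, so the profile is regular. The path $1^D$ gives a value strictly above all other possible values of the item. Some bidder draws this path with probability at least $1-e^{-10}$.

Let $\sigma_{ij}=s\in[D]$ if bidder $i$ is interested in $j$ and her path starts with $1^{s-1}0$. Let $\sigma_{ij}=0$ if there is no such $s$. A bidder has a path starting with $1^{s-1}0$, or with $1^s$, with respective probabilities

$$
\alpha_s=q\rho^{-s}(\rho-1),\qquad\beta_s=q\rho^{-s}.
$$

**Splitting the information.** Take a deterministic protocol of expected length $C'$. We may assume that $C'\le m\ell k$. Cut the protocol off at depth $T=\lceil1000m\ell k\rceil$, with arbitrary outcomes at the new leaves. This affects the run with probability at most $0.001$.

Let $\Pi$ be the resulting transcript. The variables $\sigma_{ij}$ are independent of each other and of $W$. Therefore

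$$
C'\ \ge\ \sum_{i,j}I(\sigma_{ij};\Pi\mid W)\ \ge\ \sum_{j=1}^m\sum_{s=1}^D\ \mathbb E_W\sum_{i=1}^n\alpha_s\,\mathrm{KL}\big(P_{\Pi\mid W,\sigma_{ij}=s}\,\big\|\,P_{\Pi\mid W}\big). \tag{5}
$$

We show that the term of each pair $(j,s)$ is $\Omega(\ell)$.

**One term.** Let $w=1^{s-1}$ in the tree of item $j$. Let $y$ consist of $z_{w0}$ and all the labels below $w0$. Let $x$ consist of $z_{w1}$ and all the labels below $w1$. Let $W^-$ be the rest of $W$. The two subtrees are independent and identically distributed, so $(y,x)$ is a labelled split pair. It is independent of $W^-$.

For fixed $W^-$ we obtain a private-coin protocol as in Section 4.2.

- Every player draws her values for the items other than $j$ using $W^-$.
- A player with input $\bot$ draws her value for $j$ conditioned on not having a path that starts with $w$. This also uses only $W^-$.
- A player with input $(z,\omega)$ forms her value for $j$ from the labels along $w$, followed by $z$, followed by the labels along a random path in $\omega$.

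The players run the truncated auction and name the winner of $j$. With $\alpha=\alpha_s$ and $\beta=\beta_s$, the real run reproduces our distribution. Moreover, the average of $J$ over $W^-$ is the $(j,s)$ term of (5).

The named player holds $x$ except with probability at most $0.001+e^{-10}$. By Markov's inequality, with probability at least $1/2$ over $W^-$ the success probability exceeds $0.99$.

It remains to check the condition on $S$. We have $m/n\le2^u$, $k\le u^2$ and $\ell^2\le k2^\lambda\le u^22^u$. Since $u$ is large,

$$
4T\beta_s\Lambda+2=O\Big(\frac mn\,\ell k\,4^u\Big)\le2^{4u}\le e^{S/100}.
$$

Also $(\alpha_s/\beta_s)\ln\Lambda=(\rho-1)u\ln2=\Omega(\ell)$. So Lemma 4.3 gives $J=\Omega(\ell)$ for these choices of $W^-$. As $J\ge0$ always, (5) gives $C'=\Omega(mD\ell)$. ∎

*Completion of the proof of Theorem 1.1.* Let $\nu'=\max\{\nu,2\}$. Add $n-\nu'$ bidders with zero valuations to the distribution of Proposition 4.1. By Fact 2.1, all but at most one of them are asked a question. Answering their questions for free gives a protocol for $\nu'$ bidders. (An item won by an added bidder is worthless to everyone and can be reassigned.) Hence, for an absolute constant $c>0$,

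$$
C(n,m,k)\ \ge\ n-\nu'-1+c\,mg.
$$

If $cg\ge2$, then $\nu'\le1+cmg/2$. Otherwise $\ell<2/c$, and so $\nu'=O(1)$. The lower bound follows in both cases.

For the two consequences, write $n=\theta mg$. Then $\log(n/\nu)\le\log g+\log(1+\theta)$, so the upper bound is $n+O(mg(1+\log(1+\theta)))$. This is always $O(n+mg)$, and it is $(1+o(1))n$ when $\theta\to\infty$. The converses follow from the lower bound and from $C(n,m,k)\ge n-1$. ∎

## 5 The Second-Order Term

The auction of Section 3.3 recomputes its prices in every phase. We now show that this repetition is necessary in the range of Theorem 1.2. To dismiss a bidder with one bit, the auctioneer needs a threshold that is at least her value but no larger than the final price. On the instances below, this forces him to learn many intermediate values exactly.

*Proof of Theorem 1.2.* Since $k\ge\log^2m$, we have $g=\Theta(k)$. Theorem 1.1 therefore gives the upper bound. It also gives a lower bound of $n+\Omega(mk)$, because $k\ge2\log\log n$ is large.

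Put $r=n/m$ and $D=\lfloor\log r/(4\log k)\rfloor-1$. We may assume that $D\ge1$, as otherwise the bound just stated suffices. Take a protocol of cost $n-1+R$. We show that $R\ge mDk/16$, and we may assume that $R\le mDk$.

Call a question *repeated* if its bidder has been asked before. By Fact 2.1, on a regular profile there are at most $R$ repeated questions in expectation.

**The distribution.** We have $D\le(\log n)/4\le2^{k/2}/4$. So we can choose disjoint intervals $I_1<\dots<I_D$ in $\{1,\dots,2^k-2\}$, each of size at least $2^{k/2}$. For all $j\in[m]$ and $s\in[D]$, draw $x_{j,s}\in I_s$ uniformly and independently.

Each bidder independently has *type* $(j,s)$ with probability

$$
q_s=\frac{1}{m\sqrt r\,k^{2s}}.
$$

She then values item $j$ at $x_{j,s}$ and all other items at zero. With the remaining probability her valuation is zero. All these profiles are regular, and $nq_s\ge k^2$ for every $s$.

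Fix a type $(j,s)$. Call the bidders of this type *special*, and those of types $(j,s')$ with $s'>s$ *higher*. Let $a=\lfloor k/8\rfloor$. It suffices to show that, with probability at least $1/2$, special bidders receive more than $a$ repeated questions. Summing over the $mD$ types then gives $R\ge mDk/16$.

**Special bidders come first.** List the bidders in the order in which they are first asked, with any unasked bidder last. The type of an unasked bidder is independent of the history, so the types in this list are i.i.d.

Let $E_1$ be the event that at least $a+3$ special bidders appear before any higher one. Since $nq_s\ge k^2$ and $\sum_{s'>s}q_{s'}\le2q_s/k^2$, we have $\mathbb P[E_1]=1-O(1/k)$.

**Thresholds are rarely too high.** The first question to a bidder splits all valuations into two sets. Call the set that does not contain $(2^k-1,\dots,2^k-1)$ the *low side*. Say that the question *overshoots* if some valuation on its low side values $j$ above $x_{j,s}$. Let $E_2$ be the event that no special bidder receives an overshooting first question before a higher bidder is asked.

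Consider the modified profile in which all higher bidders have zero valuations. The price of $j$ is then at most $x_{j,s}$. By Fact 2.1, a bidder whose first question overshoots must win $j$ or be asked again, whichever answer she gives. So the modified run has at most $R+1$ overshooting questions in expectation. Each of them goes to a special bidder with conditional probability $q_s$.

The original and modified runs agree until a higher bidder is asked. Using $D\le\sqrt r$, we obtain

$$
1-\mathbb P[E_2]\ \le\ q_s(R+1)\ \le\ 2/k.
$$

**Decoding the value.** Suppose that $E_1$ and $E_2$ hold, and that special bidders receive at most $a$ repeated questions. Among the first $a+3$ special bidders, at most one is unasked, at most one wins $j$, and at most $a$ are asked again. So one of them is asked exactly once and does not win $j$. By Fact 2.1, she answers with the low side.

Consider the earliest special bidder whose first answer is the low side. She is among the first $a+3$, so her question does not overshoot. Hence $x_{j,s}$ is exactly the largest value of item $j$ on that low side.

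Now fix the protocol's coins, all the types, and all the numbers $x_{j',s'}$ other than $x_{j,s}$. We can replay the run up to that question from two pieces of data. The first is this bidder's rank among the special bidders in the list. The second is the string of answers that special bidders give to repeated questions, padded to $a$ bits. This suffices because all earlier first answers of special bidders are the side that is not low.

The replay determines $x_{j,s}$. So at most $(a+3)2^a$ values of $x_{j,s}$ lead to the supposed situation, and its probability is at most $(a+3)2^{a-k/2}=O(1/k)$.

Therefore special bidders receive more than $a$ repeated questions with probability $1-O(1/k)\ge1/2$. ∎

## 6 Concluding Remarks

We determined the randomized communication complexity of exact additive auctions up to a constant factor, and with it the precise range in which $1+o(1)$ bits per bidder suffice. For one item and $k\ge2\log\log n$, the overhead above $n$ is $\Theta(k+k\log n/\log k)$.

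Two questions remain. First, outside the range of Theorem 1.2, the bounds of Theorem 1.1 on the overhead differ by the factor $1+\log(n/\nu)/\log g$. Second, our auction questions bidders sequentially, and we do not know whether its communication can be matched with few simultaneous rounds.
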